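# How Small Can a Generative Cardinality Estimator Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative cardinality estimators are trained on an average loss but judged by the tail of their Q-error. We determine, up to constant factors, how much storage it takes to turn a bound on the first into a guarantee on the second. Suppose that rows have $\ell$ bits, the model is within $L$ bits of the data in relative entropy, and selectivities below $s$ are rounded up to $s$. Then Q-error at most $K$ on range queries, with failure probability $\beta$, costs

$$\Theta\!\left(\frac{L\cdot\min\{\log(1/\beta),\,\ell\}}{(K-1)^2\,s}\right)$$

additional bits. The lower bound holds separately for every model that gives each row probability at least $2^{-O(\ell)}$, over a polynomial range of $s$. Six attributes suffice for it when $K\ge2$, and a constant number suffice when $K-1\ge\ell^{-O(1)}$. The upper bound is attained by a corrector that, in fixed dimension and for $L$ bounded below, answers a query with polylogarithmically many score evaluations of a diffusion model.

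In the corresponding range we also show that maximum Q-error $K\ge2$ on an $N$-row table takes $\Theta(N\ell\min\{1,\ell/K^2\})$ bits in total. Thus no estimator beats uniform sampling in the worst case, and maximum Q-error below $\sqrt\ell$ requires a constant fraction of the space of the table itself.

## 1 Introduction

A diffusion model can describe a complicated joint distribution with few parameters, which makes it a natural summary of a database table. Mu et al. [1] turned this idea into the estimator ADC. A Gaussian mixture predicts the selectivity of a range query, and a small score network corrects the prediction by importance sampling. With a few hundred kilobytes of parameters, their best variant has median Q-error at most 1.10 on all four of their datasets. Its maximum Q-error lies between 40 and 426.

These results leave three questions.

First, score matching controls an average over rows, whereas an optimizer needs relative accuracy on regions of very small mass. What does it cost to pass from one to the other?

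Second, is a large maximum Q-error a defect of present architectures, or is it forced by the storage budget?

Third, a sampler or a pointwise density does not directly give the mass of a box. Can guaranteed answers be obtained with few model evaluations, however small the selectivity?

We answer them by treating the model as a predictor and asking for the smallest *corrector*, a stored string that makes the answers reliable. Our contributions are as follows.

1. *A tight storage law.* We find the optimal size of a corrector jointly in the model's loss, the Q-error, the failure probability, the selectivity floor and the row length (Theorem 5.1). The model enters only through its loss.
2. *A limit on downsizing.* We find the number of bits that any estimator, learned or not, needs for a given Q-error on tables with six or more attributes (Theorem 5.2). At a large compression ratio $\rho$, the best maximum Q-error that can be guaranteed is $\Theta(\sqrt{\rho\ell})$.
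3. *Optimal size with few evaluations.* The optimal size is attained by a corrector that never has to be decompressed (Theorem 3.1). It needs no density integration and has no early-stopping bias.

The main new idea is in the lower bound. It uses one combinatorial structure twice, once as points stored in rows and once as rectangles stored in rows, so that two logarithmic factors multiply in constant dimension. The corrector combines known tools. All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Cardinality Estimation

#### 2.1.1 Problem Formulation

Rows belong to $\Omega=\{0,\dots,M-1\}^d$, where $M=2^b$ and $b\ge2$. A row therefore has $\ell=db$ bits. Logarithms and relative entropies are in base two unless written with $\ln$.

The data is a distribution $p$ on $\Omega$, such as the empirical distribution of a table (with duplicates allowed) or the population from which it was drawn. A *query* is a box $V$, that is, a product of intervals. Its *predicates* are the attributes it restricts, and its *selectivity* is $p(V)$. For a floor $s\in(0,1]$, define

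$$Q_s(u,v)=\frac{\max\{u\vee s,\ v\vee s\}}{\min\{u\vee s,\ v\vee s\}}.$$

For an $N$-row table and $s=1/N$, this is the usual Q-error [2], with counts below one raised to one.

A *model* is a distribution $q$ on $\Omega$, together with a sampler that maps random strings to rows.

A *corrector* for $q$ consists of an encoder and a decoder. They share $q$ and random access to public random bits that are independent of the data. The encoder sees $p$, may toss private coins, and writes a string from a prefix-free set. The decoder uses this string to answer queries. The corrector's *size* on $p$ is the expected length of the string. It is *$(K,\beta)$-accurate* on $p$ if

$$\Pr\big[Q_s(\text{answer to }V,\ p(V))>K\big]\le\beta\qquad\text{for every box }V.$$

On any workload, the expected fraction of answers with Q-error above $K$ is then at most $\beta$. Thus $\beta=0.01$ corresponds to the 99th percentile, and $\beta=0$ to the maximum.

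**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $d,\ M,\ \ell$ | attributes, values per attribute, bits per row |
| $p,\ q$ | data distribution, model |
| $L$ | bound on the loss $D_{KL}(p\Vert q)$ |
| $s,\ K,\ \beta$ | selectivity floor, Q-error bound, failure probability |
| $\lambda$ | $\min\{\log(1/\beta),\ell\}$, equal to $\ell$ when $\beta=0$ |
| $B^*(q)$ | least worst-case size of a corrector that is $(K,\beta)$-accurate on all $p$ with $D_{KL}(p\Vert q)\le L$ |

#### 2.1.2 Known Bounds

**Samples.** In fixed dimension, a uniform sample of $O(\delta^{-2}s^{-1}\log(1/s))$ rows gives Q-error $1+\delta$ on all boxes [3, 4]. For constant $\delta$ and $d\le3$, Ezra [5] reduces this to $O(s^{-1}\log\log(1/s))$ rows. For $d\ge4$, the $\varepsilon$-net lower bound of Pach and Tardos [6] shows that $\Omega(s^{-1}\log(1/s))$ rows can be necessary. That bound concerns subsets of the data and does not constrain networks, mixtures or synthetic rows. Tao and Wang [7] give distribution-sensitive bounds for such summaries.

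**Additive error.** Zeighami and Shahabi [8] initiated lower bounds on the size of learned estimators. For additive selectivity error $\varepsilon$, their bound has order at most $\ell/\varepsilon$. Wei and Yi [9] prove the tight bound $\Theta(\varepsilon^{-1}(\log^2(1/\varepsilon)+\log N))$ in the plane. Their squared logarithm does not transfer to Q-error, which tolerates large additive errors on large counts. Indeed, Ezra's theorem rules it out in the plane.

**Binary attributes.** Liberty, Mitzenmacher, Thaler and Ullman [10] show that sampling is essentially optimal for itemset frequencies. Their bound is quadratic in the number of binary attributes and is the closest analogue of Theorem 5.2. Their queries test arbitrary bits of a row, which range predicates on a fixed number of attributes cannot do. None of these bounds involves a model and its loss.

#### 2.1.3 Tools We Use

Our corrector names rows by their positions in a stream of model samples. This is the rejection sampling code of Harsha et al. [11], also used for compression with diffusion models [12]. It searches these rows by function inversion [13–15], which Aronov et al. [16] applied to range searching on implicit point sets.

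Our lower bound uses the bit representation of binary nets, as in [9], and the encoding of dyadic rectangles as four-dimensional points from [6]. Lemma 4.1 is known. Its last part is Talagrand's small ball inequality [17], whose connection with binary nets is due to Bilyk and Feldheim [18]. Amplifying a sketching lower bound by a product construction also appears in [10].

### 2.2 Score-Based Diffusion Models

We recall how score matching bounds $L$. Rescale $\Omega$ into $[0,1]^d$. Let $X_t=X_0+W_t$, where $X_0\sim p$ and $W$ is a Brownian motion, and let $p_t$ be the density of $X_t$. Fix an early stopping time $\epsilon$ and a grid $t_j=\epsilon(1+\gamma)^j$ for $0\le j\le J$.

Given a score network $\psi$, the sampler starts from $\mathcal N(0,t_JI)$. From a point $x$ at time $t_j$, it draws the point at time $t_{j-1}$ from

$$\mathcal N\Big(x+(t_j-t_{j-1})\psi(x,t_j),\ \ \frac{t_{j-1}(t_j-t_{j-1})}{t_j}I\Big).$$

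Finally it outputs a row through a randomized rounding kernel $\pi(\cdot\mid x)$. Define the score loss and the rounding loss by

$$\mathcal L=\frac{\gamma}{2\ln2}\sum_{j=1}^Jt_j\,\mathrm E\|\psi(X_{t_j},t_j)-\nabla\log_e p_{t_j}(X_{t_j})\|^2,$$

$$\mathcal R=\mathrm E\,D_{KL}\big(\mathrm{Law}(X_0\mid X_\epsilon)\,\big\Vert\,\pi(\cdot\mid X_\epsilon)\big).$$

The next bound is standard in substance [19, 20]. We prove it for completeness.

**Theorem 2.1.** *The output law $q$ satisfies*

$$D_{KL}(p\Vert q)\le\mathcal L+\mathcal R+\frac{d}{2\ln2}\Big(\frac1{t_J}+\gamma(1+J\gamma)\Big).$$

*For $\epsilon,\zeta\in(0,1/2)$, the last term can be made at most $\zeta$ with $J=O\big(d\zeta^{-1}\log^2(d/(\zeta\epsilon))\big)$ score evaluations per sample.*

## 3 The Corrector

### 3.1 Design

The corrector represents a sample of $m$ rows from $p$ without storing those rows. It has three parts.

- **A list of positions.** Encoder and decoder can both regenerate any entry of a public stream of model samples. The encoder selects entries whose law is exactly $p$ and stores their positions. This takes $O(L)$ bits per row on average, in place of $\ell$.
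- **An index.** Dyadic boxes containing many sampled rows are stored with their counts. For any other dyadic box, a small collection of hash chains lets the decoder find the sampled rows inside it.
- **An output rule.** If a fraction $\hat p$ of the sample lies in the query, the decoder sets $u=(K-1)\sqrt s/2$ and returns

$$\max\{\sqrt{\hat p}-u,\ \sqrt s\}\cdot\max\{\sqrt{\hat p}+u,\ \sqrt s\}.\tag{1}$$

### 3.2 Size and Model Evaluations

**Theorem 3.1.** *Let $K>1$, $0\le\beta\le1/2$, $L>0$ and $1\le w\le d$. Put $\eta=\min\{L,1\}$. There is an*

$$m=O\Big(1+\frac{\lambda}{(K-1)^2s}\Big)$$

*such that every model $q$ has a corrector with the following properties on every $p$ with $D_{KL}(p\Vert q)\le L$.*

1. *It is $(K,\beta)$-accurate.*
2. *Its size is $O(1+mL)$.*
3. *It answers each query with at most $w$ predicates using $\big(\ell^w\log(2m)/\eta\big)^{O(1)}$ calls to the sampler.*

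*All implied constants are absolute.*

For a diffusion model we may take $L=\mathcal L+\mathcal R+\zeta$, and each call costs $J$ score evaluations. The number of evaluations depends on the floor only through $\log m$.

### 3.3 Choosing the Network and the Early Stopping Time

A network of $B_0$ bits gives total storage $B_0+O(1+m(\mathcal L+\mathcal R+\zeta))$. In this bound, one more bit of network pays for itself when it lowers the loss by about $1/m$.

The guarantee concerns the unsmoothed distribution $p$, whatever the value of $\epsilon$. Early stopping affects storage through $\mathcal L+\mathcal R$ and does not affect accuracy.

## 4 The Hard Tables

A sample pays for two things: each row takes $\ell$ bits, and each query at the floor must receive about $\lambda$ rows. We build tables on which every estimator pays for both.

### 4.1 Switch Systems

A *switch system* with parameters $(r,n)$ has $r$ planes. A *point* specifies, in each plane, a pair $(u,v)$ of $n$-bit strings, read as integers with the most significant bit first.

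A *switch* $\sigma$ consists of a plane, a level $i\in\{1,\dots,n\}$, and prescribed values for $u_1,\dots,u_{i-1}$ and $v_1,\dots,v_{n-i}$ in that plane. The points with these prefixes form its *support*. The next bits $(u_i,v_{n-i+1})$ divide the support into four *quadrants*, each of which is a box. Define

$$h_\sigma=(-1)^{u_i+v_{n-i+1}}\ \text{ on the support},\qquad h_\sigma=0\ \text{ elsewhere}.$$

There are $rn2^{n-1}$ switches. Every point lies in exactly $rn$ supports, and we call $rn$ the *degree*.

**Lemma 4.1.**

1. *The functions $h_\sigma$ are orthogonal under the uniform measure, and $\mathrm Eh_\sigma^2=2^{1-n}$.*
2. *For every choice of signs $\xi_\sigma\in\{\pm1\}$ there is a set $Z(\xi)$ of $2^n$ points with the following property. Each quadrant of each switch $\sigma$ contains exactly one point of $Z(\xi)$ if $h_\sigma=\xi_\sigma$ there, and none otherwise.*
3. *For real coefficients $a_\sigma$, we have $\max_z\sum_\sigma a_\sigma h_\sigma(z)\ge rn\cdot\operatorname{avg}_\sigma|a_\sigma|$.*

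### 4.2 A Code That Survives Q-Error

Take $k+1$ *test systems*, with parameters $(r_j,n_j)$ for $0\le j\le k$. Let $D$ be the degree of system $0$, and let $G$ be the product of the other degrees, with $G=1$ when $k=0$. System $0$ will supply the factor $\lambda$. The others will supply $(K-1)^{-2}$ when $K$ is close to one.

A *test point* is $y=(y_0,y')$, where $y'=(y_1,\dots,y_k)$ and $y_j$ is a point of system $j$. Let $T$ be the set of tuples $\tau=(\tau_0,\dots,\tau_k)$ with one switch from each system. Put $h_\tau(y)=\prod_jh_{\tau_j}(y_j)$. For $\theta\in\{\pm1\}^T$, define

$$f_\theta(y)=\#\{\tau:\theta_\tau h_\tau(y)=1\}=\frac12\Big(DG+\sum_\tau\theta_\tau h_\tau(y)\Big)\in[0,DG].$$

**Lemma 4.2.** *There is a code $\mathcal C\subseteq\{\pm1\}^T$ with $\log|\mathcal C|\ge\max\{1,|T|/12\}$ such that the following hold for all distinct $\theta,\theta'\in\mathcal C$.*

1. *For at least a $1/1600$ fraction of the $y'$, some $y_0$ satisfies $f_\theta(y)-f_{\theta'}(y)\ge D\sqrt G/40$.*
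2. *If $k=0$, some $y$ satisfies $f_{\theta'}(y)=0$ and $f_\theta(y)\ge D/4$.*

### 4.3 Storing Many Codewords in the Same Rows

Add an *address system* with parameters $(r,n)$ and switch set $S$. Assume $n,n_j\le b$. A row will be a triple $(g,x,P)$, laid out as follows.

- There are $2r$ *address attributes*. Their leading $b-n$ bits together form the *tag* $g$. Their trailing $n$ bits form a point $x$ of the address system.
- For each plane of each test system there are four *test attributes*, holding the endpoints of two intervals. Together they describe a box $P$ of test points.

This uses $2r+4\sum_jr_j$ attributes, which is six in the smallest case. Any other attributes are set to zero.

A *piece* of $\tau\in T$ is a product of one quadrant of each $\tau_j$. There are $4^{k+1}$ pieces, and $h_\tau$ has a constant sign $e(P)$ on each piece $P$.

Choose $U$ tags and a weight $\omega>0$. Let $\Theta$ assign a codeword $\theta^{g,\sigma}\in\mathcal C$ to each chosen tag $g$ and each $\sigma\in S$. For each chosen $g$, the distribution $p_\Theta$ places:

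- weight $\omega$ on $(g,x,P)$ for every $\tau\in T$, every piece $P$ of $\tau$, and every $x\in Z\big((e(P)\,\theta^{g,\sigma}_\tau)_{\sigma\in S}\big)$;
- weight $s$ on $(g,x,P_{\rm all})$ for every $x\in Z(1,\dots,1)$, where $P_{\rm all}$ contains all test points.

Each chosen tag receives mass

$$\mu=2^n\big(4^{k+1}|T|\omega+s\big).\tag{2}$$

We require $U\mu\le1$. The remaining mass goes to rows with other tags, independently of $\Theta$.

The query $V(g,\sigma,y)$ selects the rows that have tag $g$, have $x$ in the $(0,0)$ quadrant of $\sigma$, and satisfy $y\in P$. It fixes a prefix of each address attribute and puts a one-sided bound on each test attribute, so it is a box.

**Lemma 4.3.** *For every chosen tag $g$, every $\sigma\in S$ and every test point $y$,*

$$p_\Theta(V(g,\sigma,y))=s+\omega f_{\theta^{g,\sigma}}(y).$$

Each row therefore helps to store $rn$ different codewords, and a query can read any one codeword without interference from the others. This gives the following bound.

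**Lemma 4.4.** *Suppose $D\le\lambda/4$ and one of the following holds:*

- *(A) $k=0$, $\ \omega\ge4K^2s/D$, and $\beta\le1/100$;*
- *(B) $\omega=s/(DG)$, $\ K-1\le1/(250\sqrt G)$, and $\beta\le10^{-10}$.*

*Suppose that on every $p_\Theta$ a corrector has Q-error above $K$ with probability at most $\beta$, for a uniformly random query $V(g,\sigma,y)$. Then its size on some $p_\Theta$ is at least*

$$\frac{U|S||T|}{30}\ \ge\ \frac{U\mu\cdot rn}{480\cdot4^k\,\omega}.\tag{3}$$

## 5 The Storage Law

### 5.1 Correcting a Given Model

**Theorem 5.1.** *Fix integers $a\ge1$ and $k\ge0$. There are constants $c,C>0$, depending only on $a$ and $k$, for which the following holds. Suppose*

$$d\ge6(k+1),\qquad K\ge1+\ell^{-k/2},\qquad0<L\le\ell,$$

$$M^{-\lfloor d/6\rfloor}\le K^2s\le c\,\frac L\ell\,M^{-1/a}.$$

*Suppose also that $0\le\beta\le1/100$, with $\beta\le10^{-10}$ if $K<2$. Then every model $q$ with $\min_xq(x)\ge2^{-a\ell}$ satisfies*

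$$c\,\frac{L\lambda}{(K-1)^2s}\ \le\ B^*(q)\ \le\ C\,\frac{L\lambda}{(K-1)^2s}.$$

*The lower bound holds even if accuracy is required only on average over one workload, fixed before the data is chosen.*

The condition on $q$ is mild. Mixing any model with a $2^{-\ell}$ share of the uniform distribution ensures it with $a=2$.

The decoder in the lower bound knows $q$ completely and has unlimited time. Hence exact integration of the model, or a change of architecture at the same loss, cannot improve on Theorem 3.1 by more than a constant factor.

### 5.2 Summarizing a Table

We now count every data-dependent bit, including all trained parameters. This covers regression models, joint distribution models and classical synopses alike.

**Theorem 5.2.** *Fix an integer $a\ge1$, and let $C$ be large enough in terms of $a$. Suppose $d\ge6$, $K\ge2$, $0\le\beta\le1/100$ and*

$$C(K^2+\ell)M^{1/a}\le N\le K^2M^{\lfloor d/6\rfloor}.$$

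*With floor $s=1/N$, the least worst-case size of an estimator that is $(K,\beta)$-accurate on all $N$-row tables is*

$$\Theta\Big(N\ell\cdot\min\Big\{1,\frac{\lambda}{K^2}\Big\}\Big),$$

*with constants depending only on $a$.*

In this range, compressing a table by a large factor $\rho$ permits 99th percentile Q-error $\Theta(\sqrt\rho)$ and maximum Q-error $\Theta(\sqrt{\rho\ell})$, and nothing better.

There is also a geometric consequence. It shows that the general sampling bound of [3] is tight for boxes in fixed dimension, even when the points need not come from the data.

**Corollary 5.3.** *Fix $k\ge1$ and $d=6(k+1)$. Let $s$ be sufficiently small and $(\log(1/s))^{-k/2}\le\delta\le1/2$. There is a distribution $p$ on $\mathbb R^d$ such that any multiset whose frequencies $\hat p$ satisfy*

$$|\hat p(V)-p(V)|\le\delta\max\{p(V),s\}\quad\text{for all boxes }V$$

*has $\Omega(\delta^{-2}s^{-1}\log(1/s))$ points.*

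### 5.3 The Role of the Dimension

Some restriction on $d$ is necessary. Take constant $K$, $\beta=0$, and $M$ polynomially related to $1/s$. By [5], all three-attribute projections of a six-attribute table can be summarized in $O(s^{-1}\log M\log\log M)$ bits. The whole table can require $\Omega(s^{-1}\log^2M)$ bits. Thus pairwise and triple-wise summaries can hold only a vanishing fraction of the necessary information. This gives a worst-case form of the thesis in [1] that dependencies among many attributes are the main difficulty.

Some restriction on $K-1$ is also necessary. For fixed $d$, discrepancy methods give additive error $\varepsilon$ with $\varepsilon^{-1}\log^{O(d)}(1/\varepsilon)$ points [21]. This beats sampling once $K-1$ falls below $\ell^{-Cd}$, for a suitable constant $C$. Theorem 5.1 shows that the exponent of this threshold has the right order in $d$.

## 6 Conclusion

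The storage needed for reliable range estimates is the product of the model's loss per row and the number of rows a sampling estimator would need. A diffusion model can reduce the first factor from $\ell$ to $L$, with few evaluations per query. No model can reduce the second factor in the worst case.

Our results have three limitations. The hard tables and workloads are adversarial, and the constants and the exponent in Theorem 3.1(3) are not tuned for practice. The encoder uses likelihood ratios, and we give no useful bound on its running time. Finally, we do not know whether the law holds with four or five attributes.

## Appendix A. Proof of Theorems

### Proof of Theorem 2.1

By data processing and the chain rule, $D_{KL}(p\Vert q)$ is at most the sum of $\mathcal R$, the divergence at time $t_J$, and the expected divergences of the $J$ reverse steps. We compute the last two contributions in nats. By convexity, the divergence at time $t_J$ is at most $d/(2t_J)$.

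Write $t=t_j$ and $t'=t_{j-1}$. Given $(X_0,X_t)$, the point $X_{t'}$ is Gaussian with mean $(t'/t)X_t+(1-t'/t)X_0$ and the same covariance as the sampler's step. That step replaces $X_0$ by $\hat X=X_t+t\psi(X_t,t)$. Its expected divergence from $\mathrm{Law}(X_{t'}\mid X_t)$ is therefore

$$\frac{\gamma}{2t}\,\mathrm E\|X_0-\hat X\|^2-I(X_0;X_{t'}\mid X_t).$$

Let $e(t)=\mathrm E\|X_0-\mathrm E[X_0\mid X_t]\|^2$. This function is nondecreasing and at most $dt$. Tweedie's formula gives

$$\mathrm E\|X_0-\hat X\|^2=e(t)+t^2\,\mathrm E\|\psi(X_t,t)-\nabla\ln p_t(X_t)\|^2.$$

The I-MMSE identity [22] gives

$$I(X_0;X_{t'}\mid X_t)=\frac12\int_{1/t}^{1/t'}e(1/z)\,dz\ge\frac{\gamma}{2t}\,e(t').$$

Summation by parts shows that $\sum_j(e(t_j)-e(t_{j-1}))/t_j\le d(1+J\gamma)$, which proves the bound. For the last assertion, take $t_J$ to be a large constant times $d/\zeta$, and $\gamma$ a small constant times $\zeta/(d\log(d/(\zeta\epsilon)))$. ∎

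### Proof of Theorem 3.1

**Accuracy.** Draw $m$ independent rows from $p$, and let $\hat p$ be their frequency in $V$. The Chernoff bound, together with the fact that relative entropy in nats dominates squared Hellinger distance, gives

$$\Pr\big[|\sqrt{\hat p}-\sqrt{p(V)}|>u\big]\le2e^{-mu^2}.$$

Call the two factors in (1) $A\le A'$. Outside this event, $p(V)\vee s$ lies in $[A^2,A'^2]$. The answer $AA'$ then has Q-error at most $A'/A\le1+2u/\sqrt s=K$.

If $\beta\ge2^{-\ell}$, take $m=\lceil u^{-2}\ln(2/\beta)\rceil$.

Otherwise take $m=\lceil u^{-2}\ln2^{2\ell+2}\rceil$. There are at most $2^{2\ell}$ boxes, so with probability at least $1/2$ the sample is accurate for all of them. The encoder repeats the draw with fresh randomness until this happens, and stores the number of the successful trial. This adds $O(1)$ expected bits and at most doubles the expected length computed next.

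**Storing the sample.** We use the rejection sampling lemma of [11]. For distributions $P,Q$ on a finite set with $D_{KL}(P\Vert Q)<\infty$, one can select, from an infinite independent sequence with law $Q$, an entry with law exactly $P$. Its position has a prefix-free encoding of expected length $O(D_{KL}(P\Vert Q)+1)$.

Apply this independently to blocks of $\lfloor1/\eta\rfloor$ rows, taking $P$ and $Q$ to be the corresponding powers of $p$ and $q$. Discard any surplus rows. There are at most $2\eta m+1$ blocks, each with divergence at most $\max\{L,1\}$. The total expected length is $O(1+mL)$.

Given the stored position of its block, any sampled row can be regenerated by one call to the sampler on the appropriate public string.

**Building the index.** Fix the sample. A *dyadic box* prescribes a bit prefix in each attribute, and its *shape* is the vector of prefix lengths. We consider shapes with at most $w$ nonzero entries. Put $\Lambda=(2\ell)^w$. There are at most $\Lambda$ such shapes, and a query with at most $w$ predicates is a disjoint union of at most $\Lambda$ dyadic boxes of these shapes. Set

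$$H=\Big\lceil\frac{\Lambda(\ell+\log^2(2m\Lambda))}{\eta}\Big\rceil.$$

If $m<16H^2$, the decoder regenerates the entire sample. Assume from now on that $m\ge16H^2$.

Call a dyadic box *heavy* if it contains more than $H$ sampled rows. Storing all heavy boxes with their counts takes $O(\Lambda(m/H)(\ell+\log m))=O(\eta m)$ bits.

Fix a shape. For $j\in[m]$, let the key $F(j)$ be the box of that shape containing row $j$. If this box is heavy, let $F(j)$ instead be a symbol unique to $j$. Each key has at most $H$ preimages, and evaluating $F$ takes one sampler call.

A *chain table* uses independent public random functions $\phi_1,\dots,\phi_H$ from keys to $[m]$. It has $m'=\lfloor m/(16H^2)\rfloor$ chains. Each starts at an independent uniform $j_0\in[m]$ and continues by

$$j_i=\phi_i(F(j_{i-1})),\qquad1\le i\le H.$$

We store $(j_0,j_H)$ for each chain whose endpoint is shared by no other chain in the table. An index $j$ is *covered* if it occurs among $j_0,\dots,j_{H-1}$ in a stored chain.

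Fix $j$ and one chain. The positions of that chain are independent and uniform, so its first $H$ positions include $j$ with probability at least $H/(2m)$. Condition on its trajectory.

Say that another chain *interferes* at step $i\in\{0,\dots,H\}$ if it is at $j$ or has the same key as the fixed chain at that step. Given no earlier interference, its position at step $i$ is uniform. Thus the probability that any other chain interferes is at most $m'(H+1)^2/m\le1/4$.

The events that a given chain visits $j$ in its first $H$ positions without interference are disjoint for different chains, and each implies that $j$ is covered. Hence $j$ is covered with probability at least

$$m'\cdot\frac{3H}{8m}\ge\frac1{100H}.$$

Use $R=\lceil100H\ln(2m\Lambda)\rceil$ independent chain tables per shape. With probability at least $1/2$, every index is covered for every shape. The encoder repeats with fresh public randomness until this holds, at a cost of $O(1)$ expected bits. The tables occupy $O(\Lambda Rm'\log m)=O(\eta m)$ bits. Since $\eta\le L$, part 2 follows.

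**Answering a query.** The counts of heavy boxes are stored. For a box $V$ that is not heavy, take each chain table of its shape and each $i\in\{1,\dots,H\}$. Start from $j_i=\phi_i(V)$ and continue to step $H$. If the endpoint is stored, replay its chain from the stored start and collect all indices with key $V$.

This finds every covered index with key $V$ and no others. The number of distinct indices found is therefore the exact sample count. A query takes at most $2\Lambda RH^2$ sampler calls, which proves part 3. Queries with more than $w$ predicates are answered by regenerating the sample. ∎

### Proof of Lemma 4.1

(1) Each support has measure $2^{1-n}$. Switches in different planes give independent functions of mean zero. Distinct switches at the same level of one plane have disjoint supports. For levels $i<i'$ of one plane, flipping $u_{i'}$ negates the function at level $i'$ and preserves the function at level $i$.

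(2) First let $r=1$. Let $Z(\xi)$ consist of the points satisfying $h_\sigma=\xi_\sigma$ for every switch whose support contains them. This is one equation per level. The equation at level $j$ prescribes the parity of $u_j+v_{n-j+1}$ in terms of $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_{n-j}$.

Fix $i$ and arbitrary values of $u_1,\dots,u_i,v_1,\dots,v_{n-i}$. The equations at levels $i+1,\dots,n$ determine $u_{i+1},\dots,u_n$ in turn. Those at levels $i,\dots,1$ determine $v_{n-i+1},\dots,v_n$ in turn. So exactly one point of $Z(\xi)$ has these prefixes, and $|Z(\xi)|=2^n$.

In particular, each of the halves $u_i=0$ and $u_i=1$ of the support of a level-$i$ switch contains exactly one point. It lies in the quadrant with sign $\xi_\sigma$.

For general $r$, enumerate the set obtained in each plane, and combine the $j$th points of all planes into one point.

(3) Choose $\xi_\sigma$ to be the sign of $a_\sigma$. By part 2, the average of $\sum_\sigma a_\sigma h_\sigma$ over $Z(\xi)$ is $2^{1-n}\sum_\sigma|a_\sigma|=rn\operatorname{avg}_\sigma|a_\sigma|$. ∎

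### Proof of Lemma 4.2

Write $\tau=(\tau_0,\tau')$ and define

$$A_\theta(\tau_0,y')=\sum_{\tau'}\theta_{(\tau_0,\tau')}\prod_{j=1}^kh_{\tau_j}(y_j).$$

Let $\langle\cdot\rangle$ denote the average over $(\tau_0,y')$. For uniformly random $\theta$, each value of $A_\theta$ is a sum of $G$ independent signs, with fourth moment at most $3G^2$. Hence at least half of all $\theta$ satisfy $\langle A_\theta^4\rangle\le6G^2$. This set is closed under negation.

Within it, choose a maximal subset $\mathcal C$ that contains a pair $\pm\theta$ and has pairwise Hamming distances at least $|T|/4$. By Hoeffding's inequality, a Hamming ball of radius $|T|/4$ has measure at most $e^{-|T|/8}$. Maximality gives $|\mathcal C|\ge\max\{2,e^{|T|/8}/2\}$. Therefore

$$\log|\mathcal C|\ge\max\{1,|T|/6-1\}\ge|T|/12.$$

(1) Put $\Delta=(A_\theta-A_{\theta'})/2$. By orthogonality, $\langle\Delta^2\rangle$ equals $G$ times the fraction of coordinates in which the codewords differ. Thus $G/4\le\langle\Delta^2\rangle\le G$. By convexity, $\langle\Delta^4\rangle\le6G^2$. Hölder's inequality now gives

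$$\langle|\Delta|\rangle\ge\frac{\langle\Delta^2\rangle^{3/2}}{\langle\Delta^4\rangle^{1/2}}\ge\frac{\sqrt G}{20}.$$

The function $y'\mapsto\operatorname{avg}_{\tau_0}|\Delta(\tau_0,y')|$ therefore has mean at least $\sqrt G/20$ and second moment at most $G$. By the Paley–Zygmund inequality, it is at least $\sqrt G/40$ on at least a $1/1600$ fraction of the $y'$. For each such $y'$, apply Lemma 4.1(3) to

$$f_\theta(y)-f_{\theta'}(y)=\sum_{\tau_0}\Delta(\tau_0,y')\,h_{\tau_0}(y_0).$$

(2) On $Z(-\theta')$ the function $f_{\theta'}$ vanishes. The average of $f_\theta$ over this set is $D$ times the fraction of coordinates in which the codewords differ, so it is at least $D/4$. ∎

### Proof of Lemma 4.3

The $(0,0)$ quadrant of $\sigma$ has sign $+1$. It contains exactly one point of $Z(1,\dots,1)$, which contributes $s$.

Now fix $\tau$. If $h_\tau(y)=0$, no piece of $\tau$ contains $y$. Otherwise exactly one piece $P$ does, and $e(P)=h_\tau(y)$. By Lemma 4.1(2), the query selects one row attached to $P$ if $h_\tau(y)\theta^{g,\sigma}_\tau=1$, and none otherwise. Summing over $\tau$ proves the identity. ∎

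### Proof of Lemma 4.4

**Separation.** Consider distinct codewords and a test point supplied by Lemma 4.2.

In case (A), the two selectivities in Lemma 4.3 are $s$ and at least $(1+K^2)s$.

In case (B), both lie in $[s,2s]$ and differ by at least $s/(40\sqrt G)$. Their ratio is at least

$$1+\frac1{80\sqrt G}>1+3(K-1)\ge K^2.$$

In either case, no answer has Q-error at most $K$ against both selectivities.

**Decoding.** Fix $(g,\sigma)$, the stored string and the public randomness. Call $y'$ *spoiled for $\theta$* if, for some $y_0$, the answer to $V(g,\sigma,(y_0,y'))$ has Q-error above $K$ against $s+\omega f_\theta(y)$. Output a codeword with the fewest spoiled $y'$.

In case (B), this recovers the true codeword whenever its spoiled fraction is below $1/3200$. Indeed, separation forces the spoiled fractions of any two codewords to sum to at least $1/1600$. In case (A) there is only one $y'$, and decoding succeeds whenever it is not spoiled for the true codeword.

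Now choose all codewords independently and uniformly. There are $4^D$ values of $y_0$. Averaged over $(g,\sigma)$, the expected spoiled fraction of the true codeword is at most

$$4^D\beta\le2^{\lambda/2}\beta\le\sqrt\beta.$$

The average probability of a decoding error is thus at most $\sqrt\beta$ in case (A), and at most $3200\sqrt\beta$ in case (B). Both bounds are at most $1/10$.

**Counting bits.** Let $\mathsf M$ be the stored string and $\mathsf R$ the public randomness. Prefix-freeness and independence give

$$\mathrm E|\mathsf M|\ \ge\ I(\Theta;\mathsf M\mid\mathsf R)\ \ge\ \sum_{g,\sigma}I(\theta^{g,\sigma};\mathsf M,\mathsf R).$$

The binary entropy of $1/10$ is less than $0.47$. By Fano's inequality and concavity, the last sum is at least

$$U|S|\,(0.9\log|\mathcal C|-0.47)\ \ge\ 0.4\,U|S|\log|\mathcal C|\ \ge\ \frac{U|S||T|}{30}.$$

Some $\Theta$ has at least this expected length.

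Finally, $\omega|T|\ge\omega DG\ge s$, so (2) gives

$$\mu\le2^{n+2k+3}|T|\,\omega.\tag{4}$$

Together with $|S|=rn2^{n-1}$, this proves the second inequality in (3). ∎

### Proof of Theorem 5.1

The upper bound is Theorem 3.1. Its additive constants are absorbed because the hypotheses give $K^2s\le\min\{1,L\}$ when $c\le1$.

For the lower bound, let $c_1,c_2,\dots$ and $C_1$ denote positive constants depending only on $a$ and the original $k$. If $K-1\ge1/250$, we replace $k$ by $0$ and use case (A). Otherwise the hypothesis on $K$ forces $k\ge1$, and we use case (B).

**Choosing the systems.** Put

$$r=\lfloor d/6\rfloor,\qquad\bar r=\Big\lfloor\frac d{6(k+1)}\Big\rfloor,\qquad n=\max\Big\{1,\Big\lfloor\frac b{a(k+2)}\Big\rfloor\Big\}.$$

Then

$$rn\ge\bar rn\ge c_1\ell,\qquad n\le b/2,\qquad2^{(k+2)n}\le2^{k+2}M^{1/a}.$$

We use test systems with $r_j\le\bar r$ and $n_j\le n$. The construction then needs at most $2r+4(k+1)\bar r\le d$ attributes. It has $2^{2r(b-n)}\ge M^r$ available tags.

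For any real $z\in[1,\ell]$, we can choose such a system with degree between $c_2z$ and $z$. If $z\le n$, take parameters $(1,\lfloor z\rfloor)$. Otherwise take $(\min\{\bar r,\lfloor z/n\rfloor\},n)$.

For system $0$ use $z=\lambda/4$. This is at least one, because $\ell\ge12$ and $\beta\le1/100$. The remaining choices are as follows.

- In case (A), set $\omega=4K^2s/D$. Here $K\le251(K-1)$.
- In case (B), use $z=(250(K-1))^{-2/k}\in[1,\ell]$ for each other system, and set $\omega=s/(DG)$. Then $c_3(K-1)^{-2}\le G\le(250(K-1))^{-2}$.

The hypotheses of Lemma 4.4 hold in both cases, and

$$\frac1\omega\ge\frac{c_4\lambda}{(K-1)^2s}.\tag{5}$$

Also $DG\le|T|\le DG\,2^{(k+1)n}$. Equations (2) and (4) therefore give

$$K^2s\le\mu\le C_1K^2s\,M^{1/a}.$$

**Placing the tables near the model.** Set $\alpha=L/(3a\ell)\le1/3$ and $U=\lfloor\alpha/\mu\rfloor$. If $c$ is small enough, then $\mu\le\alpha$. Hence

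$$\alpha/2\le U\mu\le\alpha,\qquad U\le\frac\alpha{K^2s}\le\alpha M^r.$$

Choose the $U$ tags of smallest $q$-mass. Tags partition $\Omega$, so the chosen tags have total $q$-mass at most $\alpha$. Distribute the remaining mass $1-U\mu$ according to $q$ conditioned on the other tags.

On the chosen tags, $p_\Theta(x)/q(x)\le2^{a\ell}$. On the others, $p_\Theta(x)/q(x)\le1/(1-\alpha)$. Thus every $\Theta$ satisfies

$$D_{KL}(p_\Theta\Vert q)\le\alpha a\ell+\log\frac1{1-\alpha}\le\alpha(a\ell+2)\le L.$$

Lemma 4.4 and (5) now give

$$B^*(q)\ge c_5\,\frac{\alpha\ell}{\omega}\ge c_6\,\frac{L\lambda}{(K-1)^2s}.$$

The workload in that lemma depends on $q$ and the parameters, but not on $\Theta$. ∎

### Proof of Theorem 5.2

For the upper bound, store either the table itself or, verbatim, the sample from the first step of the proof of Theorem 3.1. These take $N\ell$ and $O(N\ell\lambda/K^2)$ bits respectively.

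For the lower bound, choose $r$, $n$ and $D$ as in the preceding proof with $k=0$. Set

$$\omega=\frac{\lceil4K^2/D\rceil}{N},\qquad U=\lfloor1/\mu\rfloor.$$

Equations (2) and (4) give

$$\frac{32K^2}N\le\mu\le\frac{16M^{1/a}(4K^2+\ell)}N\le1.$$

Hence $U\mu\ge1/2$ and $U<M^r$. Choose any $U$ tags, and put the remaining mass on one row with an unused tag. All weights are multiples of $1/N$, so every $p_\Theta$ is the empirical distribution of an $N$-row table.

Case (A) of Lemma 4.4 gives size $\Omega(\ell/\omega)$. Since $D=\Theta(\lambda)$, this is $\Omega(N\ell\min\{1,\lambda/K^2\})$. ∎

### Proof of Corollary 5.3

Let $M$ be the power of two in $[1/s,2/s)$. Apply Theorem 5.1 with $a=2$, uniform $q$, $L=\ell$, $\beta=0$ and $K=1/(1-\delta)$. Its hypotheses hold for small $s$, and $\delta\le K-1\le2\delta$.

A multiset with the stated property has Q-error at most $K$ on every box. Membership of a real point in all boxes with grid endpoints is determined by one of $(2M+1)^d$ cells. A multiset of $m$ points therefore gives a corrector of $O(m\ell)$ bits. Some $p$ requires $\Omega(\ell^2/(\delta^2s))$ bits, and hence $m=\Omega(\ell/(\delta^2s))$ points. ∎
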